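\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Har}{\mathcal H_H}
\newcommand{\Wl}{W^{\mathrm{lot}}}
\newcommand{\Ws}{W^{\mathrm{sch}}}
\newcommand{\Wf}{W^{\mathrm{full}}}

\title{\textbf{The Value of Timing in Treatment on Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner who treats one node of a network per period chooses both the targets and their order. We ask how much the order can be worth. The benchmark is the best lottery, a rule that draws its target from the same distribution in every period. Under heterogeneous susceptible-infected-susceptible (SIS) dynamics with horizon $H$, the worst-case welfare ratio between the best schedule and the best lottery is exactly $1+\frac12+\dots+\frac1H$. Allowing the planner to react to the full history raises this worst case by at most one. If the lottery may use $m$ phases, the worst-case ratio against the full-history optimum is $(\ln H)/m+O(1)$. The lotteries behind these bounds are explicit, and they depend on a policy only through how often it selects each target in each period. The logarithmic bound extends to dynamic Ising models in which one exposure suffices for adoption. When adoption requires reinforcement, the ratio can be superexponential in $H$.
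\end{abstract}

\section{Introduction}

Consider a campaign that visits one household each week. Some communities respond slowly but eventually produce a large cascade, so they are worth visiting only at the start. Others give a small, immediate return and suit the final weeks. A calendar can exploit this difference. A standing rule such as ``visit community A with probability one third'' cannot, but it is easier to announce and audit. How much does the standing rule give up?

The question comes from \citet{nar}, who formulate dynamic treatment on a network with one treatment per period, targeting by bins of nodes, and cumulative adoption as welfare. Their premise is that good targets in a poor order can lose welfare, and their simulations show gains over several fixed heuristics. They do not bound the gain over the \emph{best} rule that ignores time. With $K$ bins and horizon $H$, a union bound limits this gain to a factor $\min(K,H)$ under SIS dynamics. We know of no better earlier bound.

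The difficulty is that treatments interact. A schedule can space its cascades so that they never overlap, whereas random treatments collide. If effects were additive, the problem would reduce to comparing a single posted price with perfect price discrimination, where a harmonic factor is classical \citep{guruswami}. Collisions alone can cost a factor $e/(e-1)$ in coverage problems \citep{agrawal}. One would expect the two losses to multiply, and feedback to multiply them again.

Earlier work addresses neighboring comparisons. Influence maximization \citep{kempe} has been extended to cumulative rewards \citep{salha}, deadlines \citep{tong}, and the numerical design of time-varying campaigns \citep{lokhov}. Adaptivity gaps measure the value of observing a cascade before choosing further seeds \citep{peng,tong}. For full-adoption feedback on $N$ nodes, \citet{azevedo} recently bounded this gap by $O(\log N/\log\log N)$. The benchmark there is a seed set fixed in advance, with no requirement to act alike in every period. For general decision processes, \citet{li} compare stationary and time-dependent policies. Their stationary policies observe the state, and their factor depends on the number of states, which is $2^N$ here.

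We show that the losses do not multiply. Any schedule can be converted into a \textbf{record lottery} that loses at most the harmonic number of $H$, collisions included, and this factor is best possible for every $H$. The key step is an inequality for the maximum of independent two-point random variables (Lemma~\ref{lem:record}). A second lottery handles policies with feedback at an additive cost of one. A third shows that using $m$ phases divides the logarithm by $m$.

Section~\ref{sec:frame} sets up the problem and Section~\ref{sec:method} constructs the three lotteries. Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:num} evaluates them at a practical horizon. All proofs are in the appendix.

\section{Framework and Problem Formulation}\label{sec:frame}

\paragraph{Setting and timing.}
An undirected network has nodes $[N]$ and neighborhoods $\mathcal N_i$. The nodes are partitioned into nonempty bins $\mathcal B_1,\dots,\mathcal B_K$, and singleton bins give node-level targeting. Let $Y_t$ be the set of adopters at the end of period $t$, with $Y_0=\varnothing$. In period $t\in[H]$ the planner selects a bin $b_t$, and a node $a_t\sim\mathrm{Unif}(\mathcal B_{b_t})$ is treated.\footnote{This is the deployment rule in Section 2 of \citet{nar}. Their simulator draws among the susceptible members of the bin. The two rules agree for singleton bins; otherwise we make no claim about the second.}

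\paragraph{Dynamics.}
An SIS period has three steps. First, each adopter $i$ churns with probability $\delta_i$. Next, $a_t$ adopts. Finally, each adopter $i$ transmits to each neighbor with probability $\lambda_i$. All these trials are independent, and the rates are arbitrary.

\paragraph{Policy classes.}
The welfare of a policy $\pi$ is $W(\pi)=\E^\pi\sum_{t=1}^H|Y_t|$. We compare four classes.
\begin{itemize}
\item A \emph{full-history policy} chooses $b_t$, possibly at random, from everything observed before period $t$.
\item A \emph{schedule} is a fixed sequence $\mathbf b=(b_1,\dots,b_H)$.
\item A \emph{lottery} draws $b_1,\dots,b_H$ independently from one distribution $p$ on $[K]$.
\item An \emph{$m$-phase lottery} splits $[H]$ into at most $m$ intervals, fixed in advance, and runs one lottery on each.
\end{itemize}
Write $\Wf$, $\Ws$, $\Wl$ and $W^{(m)}$ for their optimal values, so that $\Wl\le W^{(m)}\le\Ws\le\Wf$. The \emph{marginals} of a policy are $\mu_t(b)=\Prob^\pi(b_t=b)$.

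\paragraph{The value of timing.}
Our objects of study are
\[
G^{\mathrm{sch}}(K,H)=\sup\frac{\Ws}{\Wl},\qquad G^{\mathrm{full}}(K,H)=\sup\frac{\Wf}{\Wl},
\]
where the suprema range over all SIS networks with $K$ bins. The obvious way to remove timing from a schedule is to keep its overall frequencies. This can fail badly.

\begin{proposition}[Shuffling Suboptimality]\label{prop:shuffle}
For every $H\ge2$ and $\varepsilon>0$, there is a two-bin SIS network with a schedule that keeps at most a fraction $1/H+\varepsilon$ of its welfare when its entries are uniformly permuted, or resampled with replacement.
\end{proposition}

\section{Methodology}\label{sec:method}

An early treatment may be useful only because it is early, whereas a late treatment loses nothing in isolation by being moved forward. A good lottery must therefore overweight early actions. None of the constructions below uses the network or the rates.

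\subsection{The Record Lottery}
Given a schedule $\mathbf b$, set
\begin{equation}\label{eq:rec}
w_b=1-\prod_{t:\,b_t=b}\Big(1-\frac1t\Big),\qquad p^{\mathrm{rec}}=\frac{w}{\|w\|_1}.
\end{equation}
In an i.i.d.\ continuous sequence, records occur at the times $t$ independently with probabilities $1/t$ \citep{renyi}. Thus $w_b$ is the chance that bin $b$ is scheduled at some record time. Since $w_{b_1}=1$, we have $\|w\|_1\ge1$.

\subsection{The Peak-Share Lottery}
Given any policy, weight each bin by the largest share it receives over an initial segment of the campaign:
\[
\rho_b=\max_{t\le H}\frac1t\sum_{s\le t}\mu_s(b),\qquad p^{\mathrm{peak}}=\frac{\rho}{\|\rho\|_1}.
\]

\subsection{The Phased Lottery}\label{sec:phased}
Let $H\ge2$, $\nu=\lceil H^{1/m}\rceil$, $T_0=0$, and $T_i=\nu^i$ for $i\in[m]$. Phase $i$ consists of the periods in $(T_{i-1},T_i]$. To a period $t$ with $2T_{i-1}<t\le2T_i$, assign the integer window
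\[
J_t=\big(T_{i-1},\,\min(t,T_i)\big].
\]
This window lies in phase $i$ and ends no later than $t$. Put $\Lambda=(\ln H)/m+3$. In phase $i$, use any distribution satisfying
\begin{equation}\label{eq:phase}
p^{(i)}\ \ge\ \frac1\Lambda\sum_{t\le H:\ 2T_{i-1}<t\le2T_i}\frac{\mu_t}{|J_t|}
\end{equation}
coordinatewise. The appendix checks that the right side has mass at most one.

\section{Theory}\label{sec:theory}

Let $\Har=\sum_{t=1}^H1/t$. For $K\ge2$ define
\begin{align*}
\Gamma(K,H)&=\max\Big\{\sum_{k=1}^K\frac{t_k-t_{k-1}}{t_k}:\ 0=t_0<t_1\le\dots\le t_K=H,\ t_k\in\mathbb Z\Big\},\\
\overline\Gamma(K,H)&=\min\big\{\Har,\ K-(K-1)H^{-1/(K-1)}\big\}.
\end{align*}

\begin{theorem}[Value of Timing]\label{thm:main}
Let $K\ge2$ and $H\ge1$.
\begin{enumerate}
\item[(a)] On every SIS network, every schedule satisfies $W(\mathbf b)\le\|w\|_1\,W(p^{\mathrm{rec}})$. Moreover, $\|w\|_1\le\overline\Gamma(K,H)$.
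\item[(b)] On every SIS network, every full-history policy satisfies $W(\pi)\le(1+\|\rho\|_1)\,W(p^{\mathrm{peak}})$. Moreover, $\|\rho\|_1\le\Gamma(K,H)$.
\item[(c)] For every $\lambda\in(0,1]$ and $\varepsilon>0$, some SIS network with $K$ bins, common transmission rate $\lambda$ and a common churn rate has $\Ws\ge(\Gamma(K,H)-\varepsilon)\Wl$.
\end{enumerate}
Consequently,
\[
\Gamma\le G^{\mathrm{sch}}\le\overline\Gamma,\qquad \Gamma\le G^{\mathrm{full}}\le\Gamma+1,
\]
and
\[
G^{\mathrm{sch}}(K,H)=\begin{cases}\Har&\text{if }K\ge H,\\[2pt] K-(K-1)/\nu&\text{if }H=\nu^{K-1}\text{ for a positive integer }\nu.\end{cases}
\]
\end{theorem}

With no restriction on the number of bins, the value of timing is therefore exactly $\Har$. The networks in part (c) have almost no collisions, so part (a) says that collisions add nothing to this worst case. Part (c) also shows that network structure alone can produce the full effect, without heterogeneous rates.

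The same bounds on the ratios hold if the benchmark is the best list of $H$ targets, treated in uniformly random order. Every lottery is a mixture of such lists, and the proof of (c) covers every policy whose marginals are constant in time. In view of Proposition~\ref{prop:shuffle}, a planner who cannot control the order should also change the list.

\begin{theorem}[Few Phases]\label{thm:phases}
Let $H\ge2$ and $m\ge1$. Over all SIS networks and bin partitions,
\[
\frac{\Har}{m}\ \le\ \sup\frac{\Ws}{W^{(m)}}\ \le\ \sup\frac{\Wf}{W^{(m)}}\ \le\ \frac{\ln H}{m}+131 .
\]
The phased lottery built from an optimal policy achieves the upper bound.
\end{theorem}

We have not optimized the additive constant. For long horizons, one change of lottery halves the worst-case ratio. A number of phases of order $\log H$ is necessary and sufficient to guarantee a constant fraction of the full-history optimum.

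We turn to the dynamic Ising model that \citet{nar} fit to their panels. Given the previous adoption indicators $y$ and the treated node $a$, nodes update independently. Node $i\in\mathcal B_k$ adopts with probability
\[
\sigma\Big(\beta_{0,k}+\beta_{1,k}\mathbf 1_{a=i}+\beta_{2,k}y_i+\beta_{3,k}\mathbf 1_{a\in\mathcal N_i}+\sum_{j\in\mathcal N_i}\gamma_{k,k(j)}y_j\Big),
\]
where $\sigma$ is the logistic function and $k(j)$ is the bin of $j$. Call every coefficient other than $\beta_{0,k}$ a \emph{slope} of bin $k$.

\begin{theorem}[Dynamic Ising Models]\label{thm:ising}
Suppose all slopes are nonnegative.
\begin{enumerate}
\item[(a)] If every nonzero slope of each bin $k$ is at least $-\beta_{0,k}$, then Theorem~\ref{thm:main}(b) remains valid. In particular, $\Wf\le(1+\Har)\Wl$.
\item[(b)] Without this condition, for $H\ge2$, the supremum of $\Ws/\Wl$ lies between $(H-1)^{H-1}$ and $H^H$.
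\end{enumerate}
\end{theorem}

The condition in (a) says that any single effective exposure brings the adoption probability to at least one half. The example in (b) has nodes that need both a treatment and an adopting neighbor. The Ising family can thus assign far more value to timing than any SIS process can.

\section{Numerical Illustration}\label{sec:num}

Table~\ref{tab} evaluates Theorem~\ref{thm:main} at $H=25$, the test horizon of \citet{nar}. The entries hold for networks of any size.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Number of bins & $2$ & $3$ & $4$ & $\ge25$\\
\midrule
$G^{\mathrm{sch}}(K,25)$ & $1.96$ & $2.6$ & in $[2.973,\,2.975]$ & $3.815\ldots$\\
Breakpoints $t_k$ & $1,25$ & $1,5,25$ & $1,3,9,25$ & $1,2,\dots,25$\\
\bottomrule
\end{tabular}
\caption{The worst-case value of timing over 25 periods.}\label{tab}
\end{table}

For example, take the schedule that treats bin 1 once, bin 2 four times, and then bin 3 twenty times. Its frequencies are $(1,4,20)/25$, while its record lottery is $(5,4,4)/13$. On every SIS network this lottery keeps at least $5/13$ of the schedule's welfare. On the networks of Theorem~\ref{thm:main}(c), the best lottery keeps a fraction arbitrarily close to $5/13$.

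\section{Conclusion}

Under SIS dynamics, timing is worth at most a harmonic factor, and some networks approach that factor. Feedback adds at most one to the worst case, and $m$ phases divide its leading term by $m$. Reinforcement between exposures removes these limits.

Two small gaps remain. We have determined $G^{\mathrm{sch}}(K,H)$ exactly only for the pairs listed in Theorem~\ref{thm:main}, and $G^{\mathrm{full}}$ only to within one. The results also compare population values, so they leave open how much data is saved by learning a lottery in place of a dynamic policy.

\begin{thebibliography}{99}\small
\bibitem[Agrawal et~al.(2012)]{agrawal} S. Agrawal, Y. Ding, A. Saberi and Y. Ye. Price of correlations in stochastic optimization. \emph{Operations Research}, 60, 2012.
\bibitem[Borgs et~al.(2014)]{borgs} C. Borgs, M. Brautbar, J. Chayes and B. Lucier. Maximizing social influence in nearly optimal time. \emph{SODA}, 2014.
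\bibitem[de~Azevedo and Hennebelle(2026)]{azevedo} G. de Azevedo and U. Hennebelle. Adaptivity gaps for influence maximization: percolation and depletion. arXiv:2611.39973, 2026.
\bibitem[Fisher et~al.(1978)]{fisher} M. Fisher, G. Nemhauser and L. Wolsey. An analysis of approximations for maximizing submodular set functions II. \emph{Mathematical Programming Study}, 8, 1978.
\bibitem[Guruswami et~al.(2005)]{guruswami} V. Guruswami, J. Hartline, A. Karlin, D. Kempe, C. Kenyon and F. McSherry. On profit-maximizing envy-free pricing. \emph{SODA}, 2005.
\bibitem[Hardy and Littlewood(1930)]{hl} G. H. Hardy and J. E. Littlewood. A maximal theorem with function-theoretic applications. \emph{Acta Mathematica}, 54, 1930.
\bibitem[Harris(1978)]{harris} T. E. Harris. Additive set-valued Markov processes and graphical methods. \emph{Annals of Probability}, 6, 1978.
\bibitem[Kakade and Langford(2002)]{kakade} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
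\bibitem[Karlin et~al.(1994)]{karlin} A. Karlin, M. Manasse, L. McGeoch and S. Owicki. Competitive randomized algorithms for nonuniform problems. \emph{Algorithmica}, 11, 1994.
\bibitem[Kempe et~al.(2003)]{kempe} D. Kempe, J. Kleinberg and \'E. Tardos. Maximizing the spread of influence through a social network. \emph{KDD}, 2003.
\bibitem[Li et~al.(2021)]{li} Y. Li, R. Wang and L. F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. arXiv:2111.00633, 2021.
\bibitem[Lokhov and Saad(2017)]{lokhov} A. Lokhov and D. Saad. Optimal deployment of resources for maximizing impact in spreading processes. \emph{PNAS}, 114, 2017.
\bibitem[Mossel and Roch(2010)]{mossel} E. Mossel and S. Roch. Submodularity of influence in social networks: from local to global. \emph{SIAM Journal on Computing}, 39, 2010.
\bibitem[Nar et~al.(2026)]{nar} B. Nar, J. Li, V. Ro\v{c}kov\'a and P. Toulis. Dynamic treatment on networks. arXiv:2605.06564, 2026.
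\bibitem[Peng and Chen(2019)]{peng} B. Peng and W. Chen. Adaptive influence maximization with myopic feedback. \emph{NeurIPS}, 2019.
\bibitem[R\'enyi(1962)]{renyi} A. R\'enyi. Th\'eorie des \'el\'ements saillants d'une suite d'observations. \emph{Annales de la Facult\'e des Sciences de l'Universit\'e de Clermont}, 8, 1962.
\bibitem[Salha et~al.(2017)]{salha} G. Salha, N. Tziortziotis and M. Vazirgiannis. Adaptive submodular influence maximization with myopic feedback. arXiv:1704.06905, 2017.
\bibitem[Tong et~al.(2020)]{tong} G. Tong, R. Wang, Z. Dong and X. Li. Time-constrained adaptive influence maximization. arXiv:2001.01742, 2020.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Notation Setup}

We use the graphical duality of \citet{harris}, known in influence maximization as reverse reachability \citep{borgs}. Draw all churn and transmission trials in advance. Let $D_t$ be the set of nodes that would survive churn in period $t$. Let $L_t$ consist of all pairs $(i,i)$ and all pairs $(i,j)$ along which transmission would succeed in period $t$. Viewing $L_t$ as a relation,
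\[
Y_t=L_t\big((Y_{t-1}\cap D_t)\cup\{a_t\}\big).
\]
For a node $u$ and a period $h$, define $\xi_1=L_h^{-1}(\{u\})$ and $\xi_{j+1}=L_{h-j}^{-1}(\xi_j\cap D_{h-j+1})$ for $j<h$. Unrolling the recursion gives
\begin{equation}\label{eq:dual}
u\in Y_h\iff a_t\in\xi_{h-t+1}\ \text{ for some }t\le h.
\end{equation}
Put $x_j(b)=|\xi_j\cap\mathcal B_b|/|\mathcal B_b|$. The sets $\xi_1,\dots,\xi_j$ depend only on trials in periods $h-j+1,\dots,h$, and their joint law is the same for all $h\ge j$. Hence one random array $x^u=(x_1,\dots,x_H)$ can represent this law for every $h$.

Suppose the bins are drawn independently from distributions $\mathbf p=(p_1,\dots,p_H)$. This covers schedules and all phased lotteries. Then \eqref{eq:dual} gives
\begin{equation}\label{eq:F}
W(\mathbf p)=\sum_u\E\,F(\mathbf p;x^u),\qquad
F(\mathbf p;x)=\sum_{h=1}^H\Big[1-\prod_{t\le h}\big(1-\langle p_t,x_{h-t+1}\rangle\big)\Big].
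\end{equation}

\subsection{Auxiliary Lemmas}

\begin{lemma}[Record inequality]\label{lem:record}
Let $k_1,\dots,k_n$ be distinct nonnegative integers, and let $\ell_i>k_i$ be integers. Let $Z_1,\dots,Z_n$ be independent, with $Z_i=\ell_i$ with probability $1/(\ell_i-k_i)$ and $Z_i=0$ otherwise. Then $\E\max_iZ_i\ge n$.
\end{lemma}

\begin{proof}
For a finite set $S$ of nonnegative integers and $\ell\ge\max S+1$, where $\max\varnothing=-1$, put
\[
f_S(\ell)=\ell\Big[1-\prod_{k\in S}\Big(1-\frac1{\ell-k}\Big)\Big].
\]
We claim that $f_S$ is nonincreasing and that $|S|\le f_S(\ell)\le\max S+1$. This is clear for $S=\varnothing$. Otherwise let $k=\max S$ and $S'=S\setminus\{k\}$. Then
\[
f_S(\ell)=f_{S'}(\ell)+\frac{\ell-f_{S'}(\ell)}{\ell-k}
=k+1-\big(k-f_{S'}(\ell)\big)\Big(1-\frac1{\ell-k}\Big).
\]
By induction, both factors of the last product are nonnegative and nondecreasing in $\ell$. The second is at most one. So $f_S$ is nonincreasing and $f_{S'}+1\le f_S\le k+1$, which proves the claim.

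Let $S_\ell=\{k_i:\ell_i\le\ell\}\subseteq\{0,\dots,\ell-1\}$. Let $E_\ell$ be the expected maximum of $0$ and those $Z_i$ with $\ell_i\le\ell$. By independence,
\[
\ell-E_\ell=(\ell-E_{\ell-1})\prod_{i:\,\ell_i=\ell}\Big(1-\frac1{\ell-k_i}\Big).
\]
We show by induction that $E_\ell\ge f_{S_\ell}(\ell)$. Both sides vanish at $\ell=0$. For $\ell\ge1$, the induction hypothesis and the claim give $E_{\ell-1}\ge f_{S_{\ell-1}}(\ell-1)\ge f_{S_{\ell-1}}(\ell)$. Substituting this in the display gives $\ell-E_\ell\le\ell-f_{S_\ell}(\ell)$. At $\ell=\max_i\ell_i$ we obtain $E_\ell\ge|S_\ell|=n$.
\end{proof}

Call a time-homogeneous transition rule \emph{simple} if the following holds for every node $a$ and every nondecreasing submodular function $V$ of the next state $Y'$. The map
\[
(Y,e)\longmapsto\E\big[V(Y')\mid\text{current state }Y,\ \text{$a$ is treated if $e=1$ and nobody is if $e=0$}\big]
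\]
is nondecreasing and submodular on $\{0,1\}^{N+1}$. The next lemma is an elementary synchronous case of the local-to-global principle of \citet{mossel}.

\begin{lemma}[Simple dynamics]\label{lem:simple}
SIS dynamics are simple. So are the Ising models of Theorem~\ref{thm:ising}(a).
\end{lemma}

\begin{proof}
Consider a step with binary input $z$ in which nodes adopt independently with probabilities $P(z)=(P_i(z))_i$, each nondecreasing and submodular. The expectation of $V$ after the step is $\widetilde V(P(z))$, where $\widetilde V$ is the multilinear extension. The partial derivatives of $\widetilde V$ are nonnegative and nonincreasing in every coordinate. Take $z\le z'$ and switch on a coordinate that is off in both. The resulting increments of $P$ satisfy $\Delta\ge\Delta'\ge0$, so
\begin{align*}
0\le\widetilde V(P(z')+\Delta')-\widetilde V(P(z'))
&\le\widetilde V(P(z)+\Delta')-\widetilde V(P(z))\\
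&\le\widetilde V(P(z)+\Delta)-\widetilde V(P(z)).
\end{align*}
Thus $\widetilde V\circ P$ is nondecreasing and submodular.

An SIS period is a composition of two such steps. The first has probabilities $\max\{(1-\delta_i)y_i,\,e\mathbf 1_{i=a}\}$. The second has probabilities $1-(1-y_j)\prod_{i\in\mathcal N_j}(1-\lambda_iy_i)$.

In the Ising model, $P_i$ is $\sigma$ applied to $\beta_{0,k}$ plus a nonnegative linear form in $(y,e)$. Consider two inputs with slopes $c,c'>0$, and let $\eta\ge\beta_{0,k}$ be the predictor with both switched off. We have
\[
\sigma(\eta+c)-\sigma(\eta)=\frac{\sinh(c/2)}{\cosh(c/2)+\cosh(\eta+c/2)}.
\]
The hypothesis gives $2\eta+c+c'\ge0$, so $|\eta+c'+c/2|\ge|\eta+c/2|$. Replacing $\eta$ by $\eta+c'$ therefore cannot increase this difference, and $P_i$ is submodular.
\end{proof}

The next lemma bounds policies with feedback. It uses a random threshold, as in randomized ski rental \citep{karlin}.

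\begin{lemma}[Stopping bound]\label{lem:stop}
Fix an SIS network, a full-history policy, a node $u$ and a number $A>0$. With $x=x^u$, let $X_h=\min\{A,\sum_{t\le h}\langle\mu_t,x_{h-t+1}\rangle\}$. Then
\[
\Prob(u\in Y_h)\le\E\Big[X_h-\frac{X_h^2}{2A}+\frac{X_h}A\Big].
\]
\end{lemma}

\begin{proof}
Use the dual sets of $(u,h)$, and put $\Sigma_j=\sum_{i\le j}\langle\mu_{h-i+1},x_i\rangle$. Let $\theta$ be uniform on $[0,A]$ and independent of everything else. By \eqref{eq:dual}, if $u\in Y_h$, then either $\Sigma_h>\theta$, or some $j\le h$ has $a_{h-j+1}\in\xi_j$ and $\Sigma_j\le\theta$.

The node $a_{h-j+1}$ is determined by trials before period $h-j+1$ and by independent randomization. It is therefore independent of $(\xi_1,\dots,\xi_j,\theta)$, and
\[
\Prob(u\in Y_h)\le\Prob(\Sigma_h>\theta)+\E\sum_{j\le h}(\Sigma_j-\Sigma_{j-1})\mathbf 1_{\Sigma_j\le\theta}
\le\Prob(\Sigma_h>\theta)+\E\min(\Sigma_h,\theta).
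\]
Integrating over $\theta$ gives the result.
\end{proof}

\begin{lemma}[Networks with deadlines]\label{lem:net}
Fix $\lambda\in(0,1]$, $\varepsilon>0$, integers $1\le t_1\le\dots\le t_K=H$, and numbers $v_1,\dots,v_K>0$. There are a constant $c>0$ and an SIS network with $K$ bins, common transmission rate $\lambda$ and a common churn rate, such that every policy satisfies
\[
\Big|\frac{W(\pi)}c-\sum_{k=1}^Kv_k\sum_{t\le t_k}\mu_t(k)\Big|\le\varepsilon.
\]
\end{lemma}

\begin{proof}
Set the churn rate to $1-n^{-2}$. Asymptotic notation refers to $n\to\infty$ with the data of the lemma fixed. For $j\le H$, the \emph{response} $\varphi_j$ of a node is $\E|Y_j|$ when that node is treated in period 1 and nobody is treated afterwards.

Each such adoption is witnessed by a walk of length $j$ from the node, in which steps may stay in place. The walk must survive churn in $j-1$ different periods. Hence $\varphi_j$ is at most $n^{-2(j-1)}$ times the number of these walks. We use three kinds of components.
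\begin{itemize}
\item An isolated node has $\varphi_j\le1$.
\item A node in a clique of size $n+1$ has $\varphi_1=1+\lambda n$. For $j\ge2$ it has $\varphi_j\le n^{-2(j-1)}(n+1)^j=O(1)$.
\item The root of a complete $n^3$-ary tree of depth $r$ has $\varphi_r\ge\lambda^rn^{r+2}$, by counting the direct paths to the leaves. A walk of length $j$ makes at most $\min\{j,(j+r)/2\}$ downward steps. So $\varphi_j\le3^jn^{j+2}$ for $j<r$, and $\varphi_j\le3^jn^{r+2-(j-r)/2}$ for $j>r$. Thus $\varphi_j=o(\varphi_r)$ for $j\ne r$.
\end{itemize}

Put $c=\lambda n/v_K$ and $r_k=H-t_k+1$. For $k<K$, bin $k$ contains the root of its own tree of depth $r_k$. Add isolated nodes until the bin has size $\lceil\varphi_{r_k}/(cv_k)\rceil$, where $\varphi_{r_k}$ is the response of that root. This size tends to infinity. Bin $K$ contains all non-root tree nodes and a number of disjoint cliques. Take this number so large that the tree nodes form at most a fraction $1/n$ of the bin and contribute at most one to each of its average responses.

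For every $k$, the average of $\varphi_j$ over bin $k$ is now $c(v_k\mathbf 1_{j=r_k}+o(1))$. A lone treatment of bin $k$ in period $t$ therefore yields expected welfare $c(v_k\mathbf 1_{t\le t_k}+o(1))$. Fix $n$ so that each of these last $o(1)$ terms is at most $\varepsilon/(2H)$ in absolute value.

Finally, take $n'$ disjoint copies of the network and merge corresponding bins. The adopting node-period pairs form the union of the $H$ cascades started by the treatments. Given $b_t$, the expected size of cascade $t$ is the lone-treatment value above. The cascades are disjoint unless two treatments fall in the same copy, which has probability at most $H^2/n'$ under any policy. Their sizes are bounded independently of $n'$, so a large $n'$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:shuffle}}

Apply Lemma~\ref{lem:net} with $(t_1,t_2)=(1,H)$, $v_1=1$ and $v_2$ small. In units of $c$, and up to an arbitrarily small error, the schedule $(1,2,\dots,2)$ earns at least $1$. Both randomized versions have $\mu_1(1)=1/H$, so they earn at most $1/H+Hv_2$. \qed

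\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part (a).}
Write $R=\|w\|_1$ and $p=w/R$. By \eqref{eq:F}, it suffices to prove
\begin{equation}\label{eq:goal}
F(\mathbf b;x)\le R\,F(p;x)\qquad\text{for all }x\in[0,1]^{H\times K}.
\end{equation}
Each product in \eqref{eq:F} contains each vector $x_j$ at most once. Both sides of \eqref{eq:goal} are therefore affine in every single entry of $x$, and we may assume that all entries are $0$ or $1$.

Let $A_j=\{b:x_j(b)=1\}$. Then $F(\mathbf b;x)=|I|$, where $I$ is the set of periods $h$ such that $b_t\in A_{h-t+1}$ for some $t\le h$. We may assume $I\neq\varnothing$. For each $h\in I$ choose one such $t=t(h)$, and put $j(h)=h-t(h)+1$. Define
\[
q_j=1-\prod_{h\in I:\,j(h)=j}\Big(1-\frac1{t(h)}\Big).
\]
For fixed $j$, the periods $t(h)$ in this product are distinct and satisfy $b_{t(h)}\in A_j$. By \eqref{eq:rec},
\[
q_j\le1-\prod_{b\in A_j}(1-w_b)\le\sum_{b\in A_j}w_b=R\langle p,x_j\rangle.
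\]
Using $R\ge1$ and the identity $1-\prod_j(1-z_j)=\sum_jz_j\prod_{i<j}(1-z_i)$, we get
\[
R\,F(p;x)\ge R\sum_{s=1}^H\Big[1-\prod_{j\le s}\Big(1-\frac{q_j}R\Big)\Big]\ge\sum_{s=1}^H\Big[1-\prod_{j\le s}(1-q_j)\Big].
\]
Apply Lemma~\ref{lem:record} with $k_h=H-h$ and $\ell_h=H-j(h)+1$ for $h\in I$, so that $\ell_h-k_h=t(h)$. The $s$-th term of the last sum is $\Prob(\max_hZ_h\ge H-s+1)$. The sum is therefore $\E\max_hZ_h\ge|I|$, which proves \eqref{eq:goal}.

To bound $R$, note first that $w_b\le\sum_{t:b_t=b}1/t$, so $R\le\Har$. Also,
\[
\prod_{b\ne b_1}(1-w_b)\ge\prod_{t=2}^H\Big(1-\frac1t\Big)=\frac1H.
\]
The AM--GM inequality gives $K-R=\sum_{b\ne b_1}(1-w_b)\ge(K-1)H^{-1/(K-1)}$.

\paragraph{Part (b).}
We prove this for all simple dynamics. The argument combines the performance difference identity \citep{kakade} with a submodular charging argument in the style of \citet{fisher}.

Write $p=p^{\mathrm{peak}}$ and let action $0$ mean no treatment. Starting from $V_0=0$, define
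\[
Q_r(Y,b)=\E\big[\,|Y'|+V_{r-1}(Y')\mid Y,b\,\big],\qquad V_r(Y)=\sum_{b=1}^Kp_bQ_r(Y,b),
\]
and put $g_r(b)=Q_r(\varnothing,b)-Q_r(\varnothing,0)$. By induction, each $V_r$ is nondecreasing and submodular. Simplicity, averaged over the treated node, then gives $g_r(b)\ge0$ and
\begin{equation}\label{eq:adv}
Q_r(Y,b)-V_r(Y)\le Q_r(Y,b)-Q_r(Y,0)\le g_r(b).
\end{equation}
The function $V_r-V_{r-1}$ is the expected number of adopters after $r$ periods of the lottery. The same induction shows that it is nondecreasing and submodular. A treatment cannot lower its next-state expectation, so $g_{r+1}(b)\ge g_r(b)$. Finally, $Q_r(\varnothing,0)\ge V_{r-1}(\varnothing)$, so
\begin{equation}\label{eq:tel}
\sum_{r=1}^H\langle p,g_r\rangle\le\sum_{r=1}^H\big(V_r(\varnothing)-V_{r-1}(\varnothing)\big)=W(p).
\end{equation}

Telescoping along the trajectory of $\pi$ and applying \eqref{eq:adv} gives
\[
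W(\pi)-W(p)=\sum_t\E^\pi\big[Q_{H-t+1}(Y_{t-1},b_t)-V_{H-t+1}(Y_{t-1})\big]\le\sum_b\sum_t\mu_t(b)\,g_{H-t+1}(b).
\]
For each $b$, the sequence $g_{H-t+1}(b)$ is nonnegative and nonincreasing in $t$, and $\sum_{s\le t}\mu_s(b)\le t\rho_b$. Summation by parts bounds the right side by $\sum_b\rho_b\sum_rg_r(b)$. By \eqref{eq:tel}, this is at most $\|\rho\|_1W(p)$.

To bound $\|\rho\|_1$, let $t_b$ attain the maximum defining $\rho_b$. Relabel the bins so that $t_1\le\dots\le t_K$, and set $t_0=0$. Then
\[
\|\rho\|_1=\sum_{k=1}^K\ \sum_{t_{k-1}<s\le t_k}\ \sum_{b\ge k}\frac{\mu_s(b)}{t_b}\le\sum_{k=1}^K\frac{t_k-t_{k-1}}{t_k}\le\Gamma(K,H).
\]
The last step holds because raising $t_K$ to $H$ cannot decrease the sum.

\paragraph{Part (c) and the exact values.}
Apply Lemma~\ref{lem:net} with breakpoints attaining $\Gamma(K,H)$ and $v_k=1/t_k$. Work in units of $c$, up to an arbitrarily small error. The schedule that uses bin $k$ on $(t_{k-1},t_k]$ earns $\Gamma(K,H)$. Any policy with constant marginals $p$ earns $\sum_kp_kt_kv_k=1$. This proves (c).

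If $K\ge H$, the breakpoints $t_k=\min(k,H)$ give $\Gamma\ge\Har\ge\overline\Gamma$. If $H=\nu^{K-1}$, the breakpoints $t_k=\nu^{k-1}$ give $\Gamma\ge K-(K-1)/\nu\ge\overline\Gamma$. In both cases the upper and lower bounds coincide. \qed

\subsection{Proof of Theorem~\ref{thm:phases}}

\paragraph{Lower bound.}
Apply Lemma~\ref{lem:net} with $K=H$, $t_k=k$ and $v_k=1/k$. In units of $c$, and up to an arbitrarily small error, the schedule $b_t=t$ earns $\Har$. A lottery $p$ run on an interval $I$ contributes $\sum_kp_k|I\cap[k]|/k\le1$. So $m$ phases earn at most $m$.

\paragraph{The phased lottery is well defined.}
Let $2T_{i-1}<t\le2T_i$. If $t\le T_i$, then $|J_t|=t-T_{i-1}\ge t/2$. Otherwise $|J_t|=T_i-T_{i-1}\ge T_i/2\ge t/4$, since $\nu\ge2$.

For $i\ge2$, the periods $t\le T_i$ contribute at most $\sum_{T_{i-1}<s\le T_i}1/s\le\ln\nu$ to $\sum_t1/|J_t|$, and the other periods contribute at most $2$. For $i=1$, the two contributions are at most $1+\ln\nu$ and $1$. Since $\nu\le2H^{1/m}$, the total is at most $\Lambda$, and \eqref{eq:phase} can be satisfied. The distribution $p_s$ used in period $s$ then obeys
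\begin{equation}\label{eq:ps}
p_s\ge\frac1\Lambda\sum_{t:\,s\in J_t}\frac{\mu_t}{|J_t|}.
\end{equation}

\paragraph{Upper bound.}
Let $A=\Lambda/64$. Fix an array $x$ and define $X_h$ as in Lemma~\ref{lem:stop}. For $t\le h$, choose numbers $0\le z_{h,t}\le\langle\mu_t,x_{h-t+1}\rangle$ with $\sum_{t\le h}z_{h,t}=X_h$. Spread each $z_{h,t}$ evenly over the shifted window $h-t+J_t\subseteq(h-t,h]$, by setting
\[
d_\ell=\sum_{1\le t\le h\le H}\frac{z_{h,t}}{|J_t|}\,\mathbf 1\{\ell\in h-t+J_t\},\qquad\ell\in[H].
\]
Then $\sum_\ell d_\ell=\sum_hX_h$.

For fixed $\ell$, each contributing pair $(h,t)$ determines a different pair $(s,t)$, where $s=\ell-h+t\in J_t$. It satisfies $s\le\ell$ and $\ell-s+1=h-t+1$. Hence \eqref{eq:ps} gives $\sum_{s\le\ell}\langle p_s,x_{\ell-s+1}\rangle\ge d_\ell/\Lambda$, and
\begin{equation}\label{eq:quad}
\Lambda F(\mathbf p;x)\ge\Lambda\sum_\ell\big(1-e^{-d_\ell/\Lambda}\big)\ge\sum_hX_h-\frac{\|d\|_2^2}{2\Lambda}.
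\end{equation}

Let $d_h^*=\max_{1\le t\le h}t^{-1}\sum_{h-t<\ell\le h}d_\ell$. The discrete one-sided maximal inequality of \citet{hl} states that $\|d^*\|_2\le2\|d\|_2$ for every nonnegative sequence $d$. Since $|J_t|\ge t/4$,
\[
\|d\|_2^2=\sum_{h,t}\frac{z_{h,t}}{|J_t|}\sum_{\ell\in h-t+J_t}d_\ell\le4\sum_hX_hd_h^*\le8\|X\|_2\|d\|_2.
\]
Thus $\|d\|_2^2\le64\|X\|_2^2$. By \eqref{eq:quad}, the choice of $A$, and $X_h\le A$,
\[
\Lambda F(\mathbf p;x)\ge\sum_h\Big(X_h-\frac{X_h^2}{2A}\Big)\ge\frac12\sum_hX_h.
\]
It follows that
\[
\sum_h\Big(X_h-\frac{X_h^2}{2A}+\frac{X_h}A\Big)\le\Big(\Lambda+\frac{2\Lambda}A\Big)F(\mathbf p;x)=(\Lambda+128)\,F(\mathbf p;x).
\]
Set $x=x^u$, take expectations, and sum over $u$. Lemma~\ref{lem:stop} and \eqref{eq:F} give $W(\pi)\le(\Lambda+128)W(\mathbf p)$. \qed

\subsection{Proof of Theorem~\ref{thm:ising}}

Part (a) follows from Lemma~\ref{lem:simple}, because the proof of Theorem~\ref{thm:main}(b) used only simplicity.

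For the upper bound in (b), take the uniform lottery on the bins used by an optimal schedule. It reproduces that schedule with probability at least $H^{-H}$, and welfare is nonnegative.

For the lower bound, take a path on nodes $1,\dots,H-1$, each in its own bin. Attach $n$ leaves to node $H-1$ and put them in bin $H$. For $\kappa>0$, use the predictors
\[
\begin{array}{ll}
\kappa(-1+2\cdot\mathbf 1_{a=1})&\text{at node }1,\\
\kappa(-3+2\cdot\mathbf 1_{a=k}+2y_{k-1})&\text{at node }k,\quad 2\le k\le H-1,\\
\kappa(-1+2y_{H-1})&\text{at each leaf.}
\end{array}
\]
As $\kappa\to\infty$ with $n$ fixed, welfare converges, uniformly over policies, to its value under deterministic threshold dynamics. In that limit, at most one path node is an adopter in each period. The leaves cannot adopt before period $H$, and they adopt in period $H$ exactly when $b_t=t$ for all $t<H$.

The best schedule therefore earns at least $n$. A lottery $p$ earns at most
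\[
H+n\prod_{k<H}p_k\le H+n(H-1)^{-(H-1)}.
\]
Letting $n\to\infty$ completes the proof. \qed

\end{document}
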